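\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\he}{\widehat{\mathcal{E}}_n}
\newcommand{\hnp}{\widehat{h}_{n,NP}}
\newcommand{\hsp}{\widehat{h}_{n,SP}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Excess risk bounds for deep learning by rounding the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Kengne and Wade stated excess risk bounds for a non-penalized (NPDNN) and a sparse-penalized (SPDNN)
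deep neural network estimator, trained on data that obey a generalized Bernstein-type inequality.
Their proofs use a variance inequality that does not follow from their assumptions.
We show that, without it, the bounds are false, even for Huber regression on independent data.
With this inequality as an assumption, we give one short proof for both estimators, with the same
architectures and tuning parameters and a slightly smaller logarithmic factor.
The proof rounds the weights and sums a geometric series. It uses no peeling, no ratio-type
inequality and no imported entropy bound.
When the variance inequality is not assumed, the same proof gives a slower rate for the NPDNN estimator.

\section{Introduction}

Convergence rates of sparse deep neural network (DNN) estimators are known in many models; see for instance
\cite{schmidt2020,ohn2019,ohn2022} for independent observations and
\cite{alquier2025,kengne2025deep,kengne2026} for dependent ones.
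Kengne and Wade \cite{KW} proposed to derive such rates from a single hypothesis on the dependence, the
generalized Bernstein-type inequality of \cite{hang2016}.
This paper asks how little is needed to pass from that inequality to a risk bound.

\medskip

The sample $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, comes from a stationary process with values in
$\mx\times\mathcal{Y}\subset\R^d\times\R$. Given a loss $\ell:\R\times\mathcal{Y}\to[0,\infty)$, let $h^*$ minimize
the risk $R(h)=\E[\ell(h(X_0),Y_0)]$ over the measurable functions $h:\mx\to\R$, with $R(h^*)<\infty$.
The excess loss, the excess risk and the empirical excess risk of $h$ are
\[
g_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y),\qquad \me(h)=\E[g_h(Z_0)]\ge 0,\qquad \he(h)=\frac1n\sum_{i=1}^n g_h(Z_i).
\]
A network of depth $l$ is a map $h=A_{l+1}\circ\sigma\circ A_l\circ\cdots\circ\sigma\circ A_1$ from $\R^d$ to $\R$,
where the $A_j$ are affine and the activation $\sigma$ acts on each coordinate.
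Its width is the size of its largest hidden layer, and the vector $\theta(h)$ lists the coefficients of all the $A_j$.
We write $\mh_\sigma(L,N,B)$ for the networks with depth at most $L$, width at most $N$ and $\|\theta(h)\|_\infty\le B$.
Adding the constraint $\sup_{\mx}|h|\le F$ gives $\mh_\sigma(L,N,B,F)$, and allowing moreover at most $S$ nonzero
parameters gives $\mh_\sigma(L,N,B,F,S)$. The estimators of \cite{KW} are measurable minimizers
\begin{equation}\label{estimators}
\hnp\in\argmin_{h\in\mh_\sigma(L_n,N_n,B_n,F,S_n)}\he(h),\qquad
\hsp\in\argmin_{h\in\mh_\sigma(L_n,N_n,B_n,F)}\big[\he(h)+J_n(h)\big].
\end{equation}
The penalty is $J_n(h)=\sum_j\pi_n(|\theta_j(h)|)$, where $\pi_n$ is non-decreasing, vanishes at $0$ and equals
$\lambda_n>0$ on $(\tau_n,\infty)$.

\medskip

In \cite{KW} the two estimators are handled by different arguments.
The NPDNN bound is obtained with a second sample, the entropy bound of \cite{ohn2019} and a tail integral
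split at a level tuned to the rate.
The SPDNN oracle inequality rests on a ratio-type deviation inequality, and its proof is referred to
\cite{kengne2025deep}. In that approach, which follows \cite{ohn2022}, the class is peeled into shells according to
the size of the penalty and each shell is covered separately.
Peeling is also used in \cite{hang2016}.
The PAC-Bayes argument of \cite{alquier2025} does without it, but concerns a Gibbs estimator and Markov chains.
The recent work \cite{kengne2026} extends the framework to Huber and quantile regression under covariate shift.

\medskip

We return to an older idea, Barron's complexity regularization \cite{barron1991}, which Modha and Masry
\cite{modha1996} carried over to mixing data: in a countable class, charge each function its description length.
The estimators (\ref{estimators}) range over a continuum, and $J_n$ is not a description length.
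However, after rounding, a network is described by the list of its nonzero weights, and both the constraint $S_n$ and
the penalty $J_n$ control the length of this list. Our contributions are the following.

\begin{enumerate}
\item \textbf{A missing assumption.}
Theorems 3.1, 3.2 and 3.3 of \cite{KW} cannot be proved exactly as stated, because they are false
(Proposition \ref{prop_counter}).
Display (6.9) of \cite{KW} deduces $\E[g_h^2]\le M\,\E[g_h]$ from $|g_h|\le M$, whereas only
$\E[g_h^2]\le M\,\E|g_h|$ follows. Lemma 6.1 of \cite{KW} takes an inequality of this kind as a hypothesis.
We state it as Assumption \textbf{(A5)} and verify it for the Huber and logistic losses under mild conditions.

\item \textbf{One proof for both estimators.}
Under \textbf{(A5)}, the conclusions of the three theorems follow from Lemma \ref{lem_uniform}, whose proof takes about half a page.
The exponent $\nu>3$ of the logarithm in \cite{KW} becomes $3$, and the oracle inequality holds for any architecture.
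The statistical part is proved from scratch. To turn it into rates, we quote the same two deterministic
approximation theorems as \cite{KW}.

\item \textbf{What remains true without the assumption.}
With one parameter changed, the proof bounds the excess risk of the NPDNN estimator on H\"older classes by the square root of the rate
obtained under \textbf{(A5)}.
\end{enumerate}

\noindent
Several ingredients are borrowed. Step 1 of Lemma \ref{lem_uniform} is classical and also appears in \cite{KW}.
Rounding underlies the entropy bounds of \cite{schmidt2020,ohn2019}, deleting the weights below $\tau_n$ comes from
\cite{ohn2022}, and bounding a product of layer norms by a power of their mean is familiar from \cite{neyshabur2015}.
What we add is their combination, the case distinction in Subsection \ref{sub_oracle} that accommodates every Lipschitz
activation, and the counterexample.

\medskip

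Section \ref{sec_assump} fixes the notations and assumptions, and Section \ref{sec_bounds} states the bounds.
Examples are given in Section \ref{sec_examples} and the counterexample in Section \ref{sec_counter}.
The proofs are in Section \ref{sec_proofs}.

\section{Notations and assumptions}\label{sec_assump}

\subsection{Some notations}

\begin{itemize}
\item For a predictor, $\|h\|_\infty=\sup_{x\in\mx}|h(x)|$. For a vector, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the
Euclidean and maximum norms. We write $u\lor v=\max(u,v)$ and $u_+=u\lor 0$.
\item $u_n\lesssim v_n$ means that $u_n/v_n$ is bounded for large $n$, and $u_n\asymp v_n$ means $u_n\lesssim v_n\lesssim u_n$.
\item $\mh_n$ is the class in (\ref{estimators}) over which the estimator under study is computed. We always take $L_n,N_n,B_n,S_n\ge1$.
\item With $\varphi$ as in \textbf{(A4)} below, we set
\[
m=\varphi(n),\qquad \Gamma_n=L_n\log\big((N_n+1)B_n\big)+\log m .
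\]
\end{itemize}

\subsection{Some assumptions}

\begin{itemize}
\item[\textbf{(A0)}:] $\mx$ is compact.
\item[\textbf{(A1)}:] $\sigma$ is $C_\sigma$-Lipschitz, with $C_\sigma\ge1$, and is the identity on a nontrivial subinterval of $[0,1]$.
It is either piecewise linear, with a finite and nonzero number of break points, or locally quadratic. The latter means that on some open
interval it is $C^3$ with bounded derivatives and $\sigma'\sigma''$ is not identically zero.
\item[\textbf{(A2)}:] $\ell(\cdot,y)$ is $\mk_\ell$-Lipschitz for every $y$.
\item[\textbf{(A3)}:] For some $\kappa\ge1$ and $\mk_0,\varepsilon_0>0$, we have
$\me(h)\le\mk_0\,\E|h(X_0)-h^*(X_0)|^\kappa$ whenever $\|h-h^*\|_\infty\le\varepsilon_0$.
\item[\textbf{(A4)}:] There are constants $n_0,C,c_\gamma,c_A>0$ and a sequence $1\le\varphi(n)\to\infty$ with the following property.
If $\E[g(Z_0)]=0$, $\E[g(Z_0)^2]\le\gamma^2$ and $|g|\le A$, then for $n\ge n_0$ and $\varepsilon>0$,
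\[
P\Big\{\frac1n\sum_{i=1}^ng(Z_i)\ge\varepsilon\Big\}\le
C\exp\Big(-\frac{\varepsilon^2\varphi(n)}{c_\gamma\gamma^2+c_A\varepsilon A}\Big).
\]
\item[\textbf{(A5)}:] For some constant $V>0$, we have $\var(g_h(Z_0))\le V\me(h)$ for all $n$ and all $h\in\mh_n$.
\end{itemize}

\noindent
Assumptions \textbf{(A0)}--\textbf{(A4)} are those of \cite{KW}.
Assumption \textbf{(A5)} is the usual Bernstein condition, see \cite{bartlett2006,alquier2025}.
It is implied by display (6.9) of \cite{KW}, so it holds whenever that step of their proof is valid.

We also spell out some conventions that the proofs of \cite{KW} need.
The constants in \textbf{(A4)} do not depend on $g$.
For the rates, $F\ge\|h^*\|_\infty$ and the depth is large enough for the approximation theorems to apply.
Finally, we keep \textbf{(A0)} in the oracle inequality. It is not listed in Theorem 3.3 of \cite{KW}, but the sup-norm covering
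argument behind that theorem requires bounded inputs.

\section{Excess risk bounds}\label{sec_bounds}

The statements below carry the same numbers as their counterparts in \cite{KW}.

\subsection{Excess risk bounds of the NPDNN estimator}

\textbf{H\"older functions.}
Let $s'$ be the largest integer strictly below $s>0$. The $s$-H\"older norm of a function is the sum of the sup-norms of its partial derivatives of
order at most $s'$ and of the $(s-s')$-H\"older constants of those of order $s'$.
The ball of radius $\mk$ is denoted by $\mathcal{C}^s(\mx,\mk)$. We use the following result, which is Theorem 1 of \cite{ohn2019} for the unit cube and
Theorem 3.2 of \cite{kengne2025excess} for compact $\mx$.

\begin{itemize}
\item[\textbf{(F1)}:] Under \textbf{(A0)} and \textbf{(A1)}, there are $L_0,N_0,B_0,S_0>0$, depending only on $d,s,\mk,\mx,\sigma$, such that
for $0<\epsilon\le1/e$ every $f\in\mathcal{C}^s(\mx,\mk)$ is within sup-distance $\epsilon$ of a network in
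$\mh_\sigma\big(L_0\log(1/\epsilon),N_0\epsilon^{-d/s},B_0\epsilon^{-4(d/s+1)}\big)$ with at most
$S_0\epsilon^{-d/s}\log(1/\epsilon)$ nonzero parameters.
\end{itemize}

\begin{thm}\label{thm_holder}
Suppose that \textbf{(A0)}--\textbf{(A4)} hold, $h^*\in\mathcal{C}^s(\mx,\mk)$ and $F\ge\|h^*\|_\infty$. Take
\[
\frac{sL_0}{\kappa s+d}\log m\le L_n\lesssim\log m,\qquad N_n\asymp m^{\frac{d}{\kappa s+d}},\qquad
S_n\asymp m^{\frac{d}{\kappa s+d}}\log m,\qquad B_n\asymp m^{\frac{4(d+s)}{\kappa s+d}} .
\]
\begin{enumerate}
\item[(i)] Under \textbf{(A5)}, \quad $\E[\me(\hnp)]\lesssim m^{-\frac{\kappa s}{\kappa s+d}}(\log m)^3$.
\item[(ii)] Without \textbf{(A5)}, \quad $\E[\me(\hnp)]\lesssim m^{-\frac{\kappa s}{2(\kappa s+d)}}(\log m)^{3/2}$.
\end{enumerate}
\end{thm}

\noindent
\textbf{Compositions of H\"older functions.}
The class $\mathcal{G}=\mathcal{G}(q,\mathbf{d},\mathbf{t},\boldsymbol{\beta},\mk)$ of \cite{schmidt2020} consists of the real functions
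$f_q\circ\cdots\circ f_0$ on $[0,1]^d$, where $f_i$ maps $[l_i,u_i]^{d_i}$ to $[l_{i+1},u_{i+1}]^{d_{i+1}}$, $|l_i|,|u_i|\le\mk$, and each
component of $f_i$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $\mk$. Put
\[
\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1),\qquad \phi_m=\max_{0\le i\le q}m^{-2\beta_i^*/(2\beta_i^*+t_i)} .
\]
The next result is established in the proof of Theorem 1 of \cite{schmidt2020}.

\begin{itemize}
\item[\textbf{(F2)}:] Let $\sigma(z)=z_+$. There are $L_1,N_1,S_1,C_1>0$, depending only on $\mathcal{G}$, such that for large $m$ every
$f\in\mathcal{G}$ is within sup-distance $C_1\sqrt{\phi_m}$ of a network in $\mh_\sigma(L_1\log m,N_1m\phi_m,1)$ with at most
$S_1m\phi_m\log m$ nonzero parameters.
\end{itemize}

\begin{thm}\label{thm_comp}
Suppose that $\mx=[0,1]^d$, $\sigma(z)=z_+$, \textbf{(A2)}--\textbf{(A4)} hold, $h^*\in\mathcal{G}$ and $F\ge\|h^*\|_\infty$.
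Take $L_1\log m\le L_n\lesssim\log m$, $N_n\asymp m\phi_m$, $S_n\asymp m\phi_m\log m$ and $B_n=B\ge1$.
\begin{enumerate}
\item[(i)] Under \textbf{(A5)}, \quad $\E[\me(\hnp)]\lesssim(\phi_m^{\kappa/2}\lor\phi_m)(\log m)^3$.
\item[(ii)] Without \textbf{(A5)}, \quad $\E[\me(\hnp)]\lesssim\phi_m^{1/2}(\log m)^{3/2}$.
\end{enumerate}
\end{thm}

\noindent
By (ii), the case $\kappa=1$ of Theorem 3.2 of \cite{KW} does hold without \textbf{(A5)}.

\subsection{Excess risk bounds of the SPDNN estimator}

\begin{thm}\label{thm_oracle}
Suppose that \textbf{(A0)}, \textbf{(A2)}, \textbf{(A4)} and \textbf{(A5)} hold, $\sigma$ is Lipschitz and $h^*$ is bounded.
There are constants $\Xi_0,\Xi,n_1$, independent of $L_n,N_n,B_n$, such that if $n\ge n_1$,
\begin{equation}\label{tuning}
\lambda_n\ge\frac{\Xi_0\Gamma_n}{m}\qquad\text{and}\qquad
\tau_n\le\frac{1}{16\mk_\ell(L_n+1)((N_n+1)B_n)^{L_n+1}m},
\end{equation}
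then
\[
\E[\me(\hsp)]\le2\inf_{h\in\mh_\sigma(L_n,N_n,B_n,F)}\big[\me(h)+J_n(h)\big]+\frac{\Xi}{m}.
\]
\end{thm}

\noindent
The bound on $\tau_n$ is the one of \cite{KW}. There, $L_n\asymp\log m$ and $N_n,B_n$ grow at most polynomially in $m$, so that
$\Gamma_n\lesssim(\log m)^2$. Their choice $\lambda_n\asymp(\log m)^{\nu_3}/m$ with $\nu_3>2$ therefore satisfies (\ref{tuning}) for large $n$.

\begin{Corol}\label{corol}
Let $\nu\ge3$, and let $\lambda_n\asymp(\log m)^{\nu-1}/m$ and $\tau_n$ satisfy (\ref{tuning}).
Under the assumptions of Theorem \ref{thm_holder}(i) or Theorem \ref{thm_comp}(i), and with the same $L_n,N_n,B_n$, the corresponding
bound holds for $\hsp$ with $(\log m)^\nu$ in place of $(\log m)^3$.
\end{Corol}

\noindent
All these bounds are uniform over the targets and processes that share the constants in the assumptions.

\section{Applications and examples}\label{sec_examples}

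\subsection{Dependence structures}
For i.i.d.\ data, \textbf{(A4)} is Bernstein's inequality and $\varphi(n)=n$.
If the strong mixing coefficients are $\mathcal{O}(\exp(-bk^\varrho))$ with $b,\varrho>0$, it holds with $\varphi(n)=n^{\varrho/(\varrho+1)}$,
see \cite{modha1996,hang2016}.
Other processes are listed in \cite{hang2016,KW}. For some of them the threshold $n_0$ given in \cite{hang2016} depends on $g$, so the
uniformity in \textbf{(A4)} has to be checked. We do not revisit this point.

\subsection{Loss functions}
Let $\ell$ be convex in its first argument and $h^*$ bounded. Set $u_1=F+\|h^*\|_\infty$ and
\[
\psi_x(u)=\E\big[\ell(h^*(x)+u,Y_0)-\ell(h^*(x),Y_0)\,\big|\,X_0=x\big].
\]
Suppose that $\psi_x(u)\ge c_0u^2$ for all $x$ and $|u|\le u_0$, where $c_0>0$ and $0<u_0\le u_1$.
By convexity, $\psi_x(u)\ge(c_0u_0/u_1)u^2$ for $|u|\le u_1$. Hence \textbf{(A5)} holds, because
\[
\E[g_h(Z_0)^2]\le\mk_\ell^2\,\E|h(X_0)-h^*(X_0)|^2\le\frac{\mk_\ell^2u_1}{c_0u_0}\,\me(h).
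\]
\begin{enumerate}
\item \textbf{Huber regression.} The loss is $\ell(u,y)=H_b(|y-u|)$, where $b>0$ and
\begin{equation}\label{huber}
H_b(z)=bz-\tfrac12b^2+\tfrac12(b-z)_+^2,\qquad z\ge0 .
\end{equation}
Let the noise $e_0=Y_0-h^*(X_0)$ be integrable, symmetric and independent of $X_0$, with $P(|e_0|<b)>0$.
Choose $u_0$ so small that $p_0=P(|e_0|<b-u_0)>0$.
Then $\psi_x$ is even and $p_0\le\psi_x''\le1$ almost everywhere on $[-u_0,u_0]$.
\item \textbf{Logistic classification.} Here $\ell(u,y)=\log(1+e^{-yu})$ with $y=\pm1$, and $h^*$ is the conditional log-odds.
We have $\psi_x'(0)=0$ and $\frac14e^{-|h^*(x)+u|}\le\psi_x''(u)\le\frac14$.
\end{enumerate}
In both cases \textbf{(A5)} holds, and so does \textbf{(A3)} with $\kappa=2$.
The rates are then $m^{-2s/(2s+d)}(\log m)^3$ and $\phi_m(\log m)^3$.

\section{Huber regression with a flat risk}\label{sec_counter}

We now drop the condition $P(|e_0|<b)>0$. Fix $p>2$ and $F>0$, take $\mx=[0,1]^d$, $\mathcal{Y}=\R$ and the Huber loss with $b=F$, and
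consider the i.i.d.\ observations
\begin{equation}\label{model}
X_i=0,\qquad Y_i=\xi_i(F+U_i).
\end{equation}
Here $\xi_i$ is a uniform random sign, independent of $U_i$, and $P(U_i\le v)=(v/F)^{p-2}$ for $0\le v\le F$.

\begin{prop}\label{prop_counter}
In model (\ref{model}), $h^*=0$ is a target, and \textbf{(A0)}, \textbf{(A2)}, \textbf{(A3)}, \textbf{(A4)} hold with $\varphi(n)=n$ and any
$\kappa\in[1,p]$. Let $\widehat h$ be any NPDNN estimator, or any SPDNN estimator with $\lambda_n\lesssim(\log n)^{\nu_3}/n$ for some $\nu_3$.
Whatever the activation and the architecture,
\[
\E[\me(\widehat h)]\gtrsim n^{-p/(2p-2)} .
\]
\end{prop}

\noindent
The exponent tends to $1/2$ as $p\to\infty$, so Theorem 3.1 of \cite{KW} fails whenever $\kappa s>d$.
For example, with $F=1$ and $p=3$ the noise is uniform on $[-2,-1]\cup[1,2]$ and the excess risk is at least of order $n^{-3/4}$, while that
theorem with $\kappa=s=2$ and $d=1$ asserts $n^{-4/5}$ up to logarithms.
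Likewise, Theorem 3.2 of \cite{KW} fails whenever the exponent of its rate exceeds $1/2$.
Theorem 3.3 of \cite{KW} fails because the zero network makes its right-hand side equal to $\Xi/n$.
The distribution in (\ref{model}) is fixed, so allowing the constants to depend on it does not help.
The mechanism is a known one: see \cite{knight1998} for $L_1$ regression with a flat criterion, and \cite{mendelson2008} for
lower bounds on empirical minimization.

\section{Proofs of the main results}\label{sec_proofs}

We drop the index $n$ from $L,N,B,S,\Gamma,\lambda,\tau$.
We may take $L$ and $N$ to be integers, since passing to integer parts leaves the classes unchanged, lowers $\Gamma$ and relaxes (\ref{tuning}). With $C_\sigma\ge1$, set
\[
M=\mk_\ell(F+\|h^*\|_\infty),\qquad a_0=1+|\sigma(0)|+\sup_{x\in\mx}\|x\|_2,\qquad a=C_\sigma\sqrt d\,a_0,\qquad \bar p=2dL(N+1)^2 .
\]
Then $|g_h|\le M$ for $h\in\mh_n$. Each map $A_j$ has at most $d(N+1)^2$ parameters, so a network has at most $\bar p$.

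\subsection{Two lemmas}

\begin{lem}\label{lem_perturb}
Let $h,h'\in\mh_\sigma(L,N,B)$ have the same layer sizes, and parameters $\theta,\theta'$ with $|\theta_i'|\le|\theta_i|$ for all $i$. Then
\[
\|h-h'\|_\infty\le a(L+1)(N+1)\Big(\sqrt N+\frac{C_\sigma\|\theta\|_2}{\sqrt L}\Big)^L\|\theta-\theta'\|_\infty .
\]
\end{lem}

\begin{proof}
Let $\theta^{(j)}$ be the part of $\theta$ that defines $A_j$, and $\rho_j=\sqrt N+C_\sigma\|\theta^{(j)}\|_2\ge1$.
In either network, layer $j$ is $\rho_j$-Lipschitz for the Euclidean norm, and it sends $u$ to a vector $v$ with
$\|v\|_2+1\le C_\sigma\|\theta^{(j)}\|_2(\|u\|_2+1)+a_0\sqrt N$.
Pass from $h$ to $h'$ one layer at a time. By induction, the input $u$ of layer $j$ always satisfies $\|u\|_2+1\le a_0\prod_{i<j}\rho_i$.
Changing layer $j$ therefore moves the output by at most
\[
C_\sigma\sqrt d\,(N+1)\|\theta-\theta'\|_\infty\cdot a_0\prod_{i\ne j}\rho_i .
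\]
Complete the product to $L$ factors with copies of $\sqrt N$. By the arithmetic--geometric mean and Cauchy--Schwarz inequalities, it is at most
$(\sqrt N+C_\sigma\|\theta\|_2/\sqrt L)^L$. Sum over the at most $L+1$ layers.
\end{proof}

For $\delta\ge0$, let $k_\delta(h)$ be the least number of nonzero parameters of a network in $\mh_\sigma(L,N,B)$ within sup-distance $\delta$ of $h$.
The parameter $r$ in the next lemma is needed only for the bounds without \textbf{(A5)}; elsewhere $r=0$.

\begin{lem}\label{lem_uniform}
Suppose that \textbf{(A0)}, \textbf{(A2)}, \textbf{(A4)} hold, $\sigma$ is Lipschitz, $h^*$ is bounded and $n\ge n_0$. Let $V>0$ and $r\ge0$ satisfy
\begin{equation}\label{variance}
\var(g_h(Z_0))\le V\big(\me(h)+r\big)\quad\text{for all }h\in\mh_n,
\end{equation}
and put $K_V=4(c_\gamma V+c_AM)$. For each $\delta\ge0$ there is a random variable $T\ge0$ with $\E[T]\le2CK_V/m$ such that, for all $h\in\mh_n$,
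\begin{equation}\label{uniform}
\me(h)\le2\he(h)+\frac{cK_V\Gamma}{m}\,k_\delta(h)+6\mk_\ell\Big(\delta+\frac1m\Big)+r+T .
\end{equation}
The constant $c$ depends only on $a$ and $d$.
\end{lem}

\begin{proof}
Set $D(h)=\me(h)-2\he(h)-r$. By \textbf{(A2)}, $|D(h)-D(h')|\le3\mk_\ell\|h-h'\|_\infty$.

\medskip\noindent
\textbf{Step 1: One network.}
Fix $h\in\mh_n$ and $t>0$, and let $\varepsilon=(t+r+\me(h))/2\ge t/2$.
The event $\{D(h)\ge t\}$ is the event $\{\me(h)-\he(h)\ge\varepsilon\}$.
By (\ref{variance}), we can apply \textbf{(A4)} to $\me(h)-g_h$ with $\gamma^2=2V\varepsilon$ and $A=2M$.
This gives $P\{D(h)\ge t\}\le Ce^{-2m\varepsilon/K_V}\le Ce^{-mt/K_V}$. Integrating over $t>u$,
\begin{equation}\label{one}
\E\big[(D(h)-u)_+\big]\le\frac{CK_V}{m}\,e^{-mu/K_V}\qquad\text{for all }u\ge0 .
\end{equation}

\noindent
\textbf{Step 2: Rounding.}
Define $\eta$ by $1/\eta=ma(L+1)(N+1)(2a(N+1)B)^L$.
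For $h\in\mh_n$, choose a network attaining $k_\delta(h)$, pad its hidden layers to size $N$ with zero parameters, and round each parameter
toward zero to a multiple of $\eta$.
Since $\|\theta\|_2\le B\sqrt{\bar p}$, the bracket in Lemma \ref{lem_perturb} is at most $2a(N+1)B$.
So the rounded network is within $\delta+1/m$ of $h$.

List its nonzero parameters as triples (depth of the network, index of the parameter, value).
This is a word $w(h)$ of length $|w(h)|\le k_\delta(h)$ over an alphabet of at most $Q=(L+1)\,\bar p\,(2B/\eta)$ letters, and
$\log(2Q)\le c\Gamma$.
The word determines the rounded function; the empty word gives the zero function.
Hence two elements of $\mh_n$ with the same word are within $2(\delta+1/m)$ of each other.

\medskip\noindent
\textbf{Step 3: Summation.}
For each word $w$ that occurs, fix one $h_w\in\mh_n$ with this word. Put $\mu=K_V\log(2Q)/m$ and
\[
T=\sum_w\big(D(h_w)-\mu|w|\big)_+ .
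\]
There are at most $Q^k$ words of length $k$, so (\ref{one}) gives
\[
\E[T]\le\frac{CK_V}{m}\sum_{k\ge0}Q^k(2Q)^{-k}=\frac{2CK_V}{m}.
\]
For any $h\in\mh_n$, we have
$D(h)\le D(h_{w(h)})+6\mk_\ell(\delta+1/m)\le T+\mu k_\delta(h)+6\mk_\ell(\delta+1/m)$, which implies (\ref{uniform}).
\end{proof}

\subsection{Proof of Theorems \ref{thm_holder} and \ref{thm_comp}}\label{sub_np}

\textbf{Step 1: Estimation error.}
Apply (\ref{uniform}) to $\hnp$ with $\delta=0$. We have $k_0(\hnp)\le S$, and $\E[\he(\hnp)]\le\E[\he(h)]=\me(h)$ for every fixed $h\in\mh_n$. Thus
\begin{equation}\label{np}
\E[\me(\hnp)]\le2\inf_{h\in\mh_n}\me(h)+r+\frac{cK_V\Gamma S+2CK_V+6\mk_\ell}{m}.
\end{equation}
Under \textbf{(A5)}, take $r=0$; the last two terms are then $\mathcal{O}(\Gamma S/m)$.
Without \textbf{(A5)}, condition (\ref{variance}) still holds for any $V>0$ with $r=M^2/V$.
The choice $V=(m/(\Gamma S))^{1/2}$, which tends to infinity, makes these terms $\mathcal{O}((\Gamma S/m)^{1/2})$.
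Since $\Gamma\asymp(\log m)^2$, the ratio $\Gamma S/m$ is of order $m^{-\kappa s/(\kappa s+d)}(\log m)^3$ in Theorem \ref{thm_holder} and
$\phi_m(\log m)^3$ in Theorem \ref{thm_comp}.

\medskip\noindent
\textbf{Step 2: Approximation error.}
For Theorem \ref{thm_holder}, use \textbf{(F1)} with $\epsilon$ a large constant multiple of $m^{-s/(\kappa s+d)}$.
For Theorem \ref{thm_comp}, use \textbf{(F2)} with a small constant multiple of $m$ in place of $m$, which gives an accuracy $\epsilon\asymp\sqrt{\phi_m}$.
In each case we obtain a network in $\mh_\sigma(L,N,B)$, with at most $S$ nonzero parameters, within $\epsilon$ of $h^*$.
Multiplying its last layer by $F/(F+\epsilon)$ gives $h_n\in\mh_\sigma(L,N,B,F,S)$ with $\|h_n-h^*\|_\infty\le2\epsilon$.
By \textbf{(A3)}, $\me(h_n)\le\mk_0(2\epsilon)^\kappa$ for large $n$. Inserting this in (\ref{np}) proves both theorems. \qed

\subsection{Proof of Theorem \ref{thm_oracle} and Corollary \ref{corol}}\label{sub_oracle}

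Put $\zeta=1/(16dC_\sigma^2)$ and $\delta=a/(16\mk_\ell m)$. Since $\tau\le1/(\mk_\ell m)$, we can choose $n_1\ge n_0$ so that $\tau^2\le\zeta$ for $n\ge n_1$. We claim that
\begin{equation}\label{claim}
\zeta\lambda\,k_\delta(h)\le J_n(h)\qquad\text{for all }h\in\mh_n .
\end{equation}
Let $k$ be the number of parameters of $h$ that exceed $\tau$ in absolute value, so that $J_n(h)\ge\lambda k$.
If $k\ge\zeta\bar p$, then (\ref{claim}) follows from $k_\delta(h)\le\bar p$. If $k<\zeta\bar p$, then
\[
\|\theta(h)\|_2^2\le kB^2+\bar p\tau^2\le2\zeta\bar pB^2=\frac{L(N+1)^2B^2}{4C_\sigma^2}.
\]
As $\sqrt N\le(N+1)/2$, the bracket in Lemma \ref{lem_perturb} is at most $(N+1)B$.
Setting to zero all but these $k$ parameters thus moves $h$ by at most $a(L+1)((N+1)B)^{L+1}\tau\le\delta$.
So $k_\delta(h)\le k$, and (\ref{claim}) holds again.

Take $\Xi_0=cK_V/(2\zeta)$. By (\ref{tuning}) and (\ref{claim}), inequality (\ref{uniform}) with $r=0$ gives
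\[
\me(h)\le2\big[\he(h)+J_n(h)\big]+\frac{a+6\mk_\ell}{m}+T\qquad\text{for all }h\in\mh_n .
\]
Apply this to $\hsp$, bound the square bracket by its value at any fixed $h\in\mh_n$, and take expectations.
This proves the theorem with $\Xi=a+6\mk_\ell+2CK_V$.

For the corollary, evaluate the infimum at the network $h_n$ of Subsection \ref{sub_np}. It satisfies
$\me(h_n)\lesssim\epsilon^\kappa$ and $J_n(h_n)\le\lambda S\lesssim S(\log m)^{\nu-1}/m$. \qed

\subsection{Proof of Proposition \ref{prop_counter}}

The function $u\mapsto\E[\ell(u,Y_0)]$ is convex and even, so $h^*=0$ is a target.
For $|u|\le F$ we have $|Y_i-u|=F+U_i-\xi_iu$, and (\ref{huber}) gives
\begin{equation}\label{flat}
\ell(u,Y_i)-\ell(0,Y_i)=-F\xi_iu+\tfrac12(\xi_iu-U_i)_+^2 .
\end{equation}
For $0\le t\le F$, we have $\E[(t-U_0)_+^2]=\int_0^t2(t-v)(v/F)^{p-2}dv=4c_pt^p$, where $c_p=F^{2-p}/(2p(p-1))$.
Hence $\me(h)=c_p|h(0)|^p$ whenever $\|h\|_\infty\le F$, which gives \textbf{(A3)} for every $\kappa\in[1,p]$.
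Assumption \textbf{(A0)} is clear, \textbf{(A2)} holds with $\mk_\ell=F$, and \textbf{(A4)} is Bernstein's inequality.

Let $\widehat u=\widehat h(0)$ and $\bar\xi=n^{-1}\sum_i\xi_i$, and set $\lambda=0$ for the NPDNN estimator.
For $0<t\le\min(1,F)$, the constants $\pm t$ are networks of $\mh_n$ with one nonzero parameter.
Comparing $\widehat h$ with the one that has the sign of $\bar\xi$, and using (\ref{flat}) on both sides, we get
\[
-F|\bar\xi|\,|\widehat u|\le\he(\widehat h)\le-F|\bar\xi|\,t+\frac1{2n}\sum_{i=1}^n(t-U_i)_+^2+\lambda .
\]
From $\E[\bar\xi^2]=1/n$, $\E[\bar\xi^4]\le3/n^2$ and H\"older's inequality, $\E|\bar\xi|\ge(3n)^{-1/2}$.
Taking expectations and applying the Cauchy--Schwarz inequality,
\[
\big(\E[\widehat u^2]\big)^{1/2}\ge\frac{t}{\sqrt3}-\frac{\sqrt n}{F}\big(2c_pt^p+\lambda\big).
\]
Choose $t=t_0n^{-1/(2p-2)}$. Then $\sqrt n\,t^p=t_0^{p-1}t$, and $\sqrt n\,\lambda=o(t)$ because $p>2$.
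For a small enough constant $t_0$ and all large $n$, the right-hand side is at least $t/2$.
By Jensen's inequality, $\E[\me(\widehat h)]=c_p\E|\widehat u|^p\ge c_p(t/2)^p\asymp n^{-p/(2p-2)}$. \qed

\end{document}
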